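# Multilevel Regularized Newton Methods Without a Trial Step: Exact Non-Convex Complexity with Coordinate Coarse Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel regularized Newton method of Tsipinakis and Parpas can match the $O(\varepsilon^{-3/2})$ complexity of Cubic Newton, provided that every coarse step passes a test at a trial point. We determine its complexity when this test is dropped. The objective is bounded below and has a Lipschitz continuous Hessian with known constant. The norm of the Hessian is assumed bounded only at the initial point. Each coarse model uses $n$ of the $N$ coordinates.

For uniformly random coordinates and fixed $1\le n\le N-3$, the worst-case number of iterations to reach gradient norm below $\varepsilon$ is $\Theta(\varepsilon^{-6})$ if the regularization has no constant shift, and $\Theta(\varepsilon^{-4})$ if it has a fixed positive shift. Stochastic subspace cubic Newton also needs $\Theta(\varepsilon^{-6})$ iterations. A single function attains these exponents almost surely. If only the classical test on the current gradient is kept, the unshifted method has complexity $\Theta(\varepsilon^{-9/2})$, for $2\le n\le N/4$ and a fixed threshold $\mu\le N^{-1/2}$. Finally, for $n<N$ and under a standard decrease condition, no choice of coordinates and regularization improves on $\varepsilon^{-3}$, and a suitable shift attains this order. Gradient Descent needs $O(\varepsilon^{-3})$ iterations on the same class.

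**Key words.** multilevel methods, Newton-type methods, worst-case complexity, lower bounds

**MSC codes.** 90C26, 90C60, 90C15

## 1. Introduction

Let $f:\mathbb R^N\to\mathbb R$ have an $L$-Lipschitz Hessian, and suppose that $f(x_0)-\inf f\le\Delta$. We consider the problem of finding a point $x$ with

$$\|\nabla f(x)\|<\varepsilon. \tag{1.1}$$

The Cubic Newton method [8] solves (1.1) in $O(T)$ iterations, where

$$T:=\sqrt L\,\Delta\,\varepsilon^{-3/2}.$$

This bound does not involve the size of the Hessian. Gradient regularization [2, 7] replaces the cubic sub-problem by one linear system. Both approaches use the full Hessian, which is too expensive when $N$ is large.

Tsipinakis and Parpas [9] compute gradient-regularized steps from a coarse model of dimension $n<N$. Their bounds are also free of the size of the Hessian. However, they rest on a condition at the next iterate. The deterministic method checks this condition with a trial step and takes a full-dimensional step if it fails. The randomized method omits the check, and its analysis assumes that the condition holds with some probability.

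*We ask how much of the fast rate can be kept without this condition, and we answer with matching upper and lower bounds.* Consider the method with no constant shift and fixed dimensions in the ranges given below. The count $T$ becomes $T^3$ under the classical test alone and $T^4$ under random sampling. Changing the regularization can reduce it to $T^2$, but no further.

### 1.1. The Trial Step and other Related Work

Let $R_k\in\mathbb R^{n\times N}$ be the restriction operator at iteration $k$, and let $g_k=\nabla f(x_k)$. Classical multilevel methods [4] admit a coarse step when

$$\|R_kg_k\|\ge\mu\|g_k\|. \tag{1.2}$$

The method of [9] also requires

$$\|R_kg_{k+1}\|\ge\mu\|g_{k+1}\|. \tag{1.3}$$

Suppose that $\|R_k\|=1$ and that the coarse Hessians are approximated with error at most $s$. It is shown in [9, §3.2] that a run of coarse steps satisfying both tests solves (1.1) within

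$$O\big(\mu^{-2}(T+s\Delta\varepsilon^{-2})+\ln(\|g_0\|/\varepsilon)\big) \tag{1.4}$$

iterations. For random coordinates, [9, §4.1] assumes that both tests hold with probability $\delta$ at each iteration. The bound (1.4) then holds with probability $\delta^K$, where $K$ is the number of iterations.

Tsipinakis and Voigt [10] recently removed (1.3) for convex functions with a bounded level set. They retain the $O(k^{-2})$ rate with a fixed operator or a row-nested hierarchy. Our results show that the fast non-convex rate does not survive this removal when the operators vary.

For randomized subspace Newton methods, bounds of order $\varepsilon^{-2}$ are known when the Hessian is uniformly bounded. See Fuji, Poirion and Takeda [3], and the analysis by Zhao, Lucchi and Doikov [12] of the stochastic subspace cubic Newton method of [5]. We are not aware of earlier matching bounds for these methods without such an assumption.

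Two earlier ideas are close to our upper bounds. Zhang and Hong [11] control a growing smoothness constant by keeping a first-order method in a ball of radius $O(\Delta/\varepsilon)$. Leconte and Orban [6] show that trust-region model Hessians growing like $k^a$ lead to the sharp complexity $\varepsilon^{-2/(1-a)}$. Our exponents $6$ and $4$ correspond to $a=2/3$ and $a=1/2$. In [6] the growth is prescribed through the models, whereas here the true Hessian grows because of the steps that the method takes.

The examples in [1, 6] interpolate data along a prescribed trajectory. Our trajectories are random, so we use explicit functions and an energy argument.

### 1.2. Contributions

The table gives the worst-case orders when $N,n,L,\Delta,\mu$ and a bound on $\|\nabla^2f(x_0)\|$ are fixed. Here $s$ is the constant shift in the regularization.

| Method | Range | Iterations |
|---|---|---|
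| Both tests hold at every step, $s=0$ [9] | | $O(\varepsilon^{-3/2})$ |
| Best coordinates and regularization subject to (3.1) | $n<N$ | $\Theta(\varepsilon^{-3})$ |
| Random coordinates, fixed $s>0$ | $n\le N-3$ | $\Theta(\varepsilon^{-4})$ |
| Test (1.2) only, $s=0$ | $2\le n\le N/4$, $\mu\le N^{-1/2}$ | $\Theta(\varepsilon^{-9/2})$ |
| Random coordinates, $s=0$ or cubic regularization | $n\le N-3$ | $\Theta(\varepsilon^{-6})$ |

1. We prove upper bounds that need neither (1.3) nor a Lipschitz gradient. For random coordinates, the failure probability is exponentially small in the number of iterations (Theorem 3.2).
2. We prove matching lower bounds (Theorems 4.2 and 4.8). In the examples every coarse Hessian is positive semi-definite at every point, so no Hessian approximation is needed.
3. For $n\le N/4$, the randomized bounds also match in $N/n$ if the regularization is cubic, or the shift is not too small, or $n\le\sqrt N$ (Corollary 4.9). Without a shift, the leading term is then $(N/n)^{3/2}L^2\Delta^4\varepsilon^{-6}$.
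4. For $n\le N-3$, we give one function on which the smallest gradient norm after $k$ random steps is almost surely $k^{-1/6+o(1)}$ for $s=0$ and $k^{-1/4+o(1)}$ for $s>0$ (Theorem 4.10).

Section 2 defines the algorithms. Section 3 contains the upper bounds and Section 4 the lower bounds.

## 2. Regularized Multilevel Algorithms Without a Trial Step

At iteration $k$ a *block* $S_k\subset\{1,\dots,N\}$ of size $n$ is selected. The matrix $R_k$ consists of the corresponding rows of the identity, and $P_k=R_k^T$. *Uniform sampling* means that $S_k$ is uniform and independent of the past, as in [9, §4]. We write $\mathbb E_k$ for expectation conditional on everything that precedes the choice of $S_k$. Set

$$p=\frac nN,\qquad H_k=R_k\nabla^2f(x_k)P_k,\qquad \gamma_k=\|R_kg_k\|.$$

The step $d_k=x_{k+1}-x_k$ is supported on $S_k$ and satisfies

$$A_kR_kd_k=-R_kg_k,\qquad A_k:=B_k+\alpha_kI. \tag{2.1}$$

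We study two instances.

**Method GR($s$)** (gradient regularization [9]). Fix $s\ge0$ and set $\alpha_k=s+\sqrt{L\gamma_k/2}$. If $\gamma_k=0$, set $d_k=0$. The symmetric matrix $B_k$ may depend on $S_k$ and on the past, subject to

$$B_k\succeq0,\qquad H_k-sI\preceq B_k\preceq|H_k|+sI, \tag{2.2}$$

where $|H_k|$ is the matrix absolute value. The hypothesis of [9], namely $B_k\succeq0$ and $\|B_k-H_k\|\le s$, implies (2.2). The choice $B_k=|H_k|$ satisfies (2.2) for every $s\ge0$.

**Method CR** (cubic regularization [5, 12]). The vector $R_kd_k$ is a global minimizer of

$$h\mapsto\langle R_kg_k,h\rangle+\tfrac12\langle H_kh,h\rangle+\tfrac L6\|h\|^3.$$

By the optimality conditions in [8], equation (2.1) holds with $B_k=H_k$ and $\alpha_k=L\|d_k\|/2$, and $A_k\succeq0$. For this method we put $s=0$ in all formulas.

A vector is *$n$-sparse* if it has at most $n$ non-zero entries. We call $f$ *block convex* if $\langle\nabla^2f(x)h,h\rangle\ge0$ for all $x$ and all $n$-sparse $h$. For such a function one may take $B_k=H_k$ and $s=0$, which is the most favorable case of (1.4).

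## 3. Convergence Analysis

Norms are Euclidean or spectral, and $x_0=0$. We write

$$r_k=\|d_k\|,\qquad \delta_k=f(x_k)-f(x_{k+1}),\qquad \tau_\varepsilon=\inf\{k:\|g_k\|<\varepsilon\}.$$

In the analysis the iteration is continued beyond $\tau_\varepsilon$. A positive number divided by zero is $+\infty$.

### 3.1. Main inequalities and assumptions

**Assumption 1.** The function $f$ belongs to the class $\mathcal F(L,\Delta,M)$ of $C^2$ functions with $L$-Lipschitz Hessian, $f(x_0)-\inf f\le\Delta$ and $\|\nabla^2f(x_0)\|\le M$.

Every function considered in [9] that is bounded below lies in such a class. Theorem 4.2 will show that the parameter $M$ cannot be omitted. We use the scale-free quantities

$$\bar M=M/\sqrt{L\varepsilon},\qquad \bar s=s/\sqrt{L\varepsilon}.$$

The next lemma collects standard estimates; compare [8] and [9, §3.1].

**Lemma 3.1.** *Let Assumption 1 hold. Every step of GR($s$) or CR satisfies*

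$$\delta_k\ge\tfrac12\max\{\langle\nabla^2f(x_k)d_k,d_k\rangle,\ sr_k^2\}, \tag{3.1}$$

$$\delta_k\ge Lr_k^3/12, \tag{3.2}$$

$$\langle g_k,h\rangle^2\le2\delta_k\langle A_kR_kh,R_kh\rangle\quad\text{for all }h\text{ supported on }S_k, \tag{3.3}$$

$$\gamma_k^2\le4\delta_k\big(\|H_k\|+s+\sqrt{L\gamma_k}\big). \tag{3.4}$$

*For GR($s$) we also have $\delta_k\ge\alpha_kr_k^2/2$.*

*Proof.* Both methods satisfy $\alpha_k-s\ge Lr_k/2$. For CR this is an equality. For GR($s$) it follows from $r_k\le\gamma_k/\alpha_k\le\sqrt{2\gamma_k/L}$.

Let $\lambda_k^2=\langle A_kR_kd_k,R_kd_k\rangle=-\langle g_k,d_k\rangle$. Since $H_k\preceq A_k-(\alpha_k-s)I$, Taylor's inequality gives

$$\delta_k\ge\lambda_k^2-\tfrac12\big(\lambda_k^2-(\alpha_k-s)r_k^2\big)-\tfrac L6r_k^3\ge\tfrac12\lambda_k^2+\tfrac L{12}r_k^3.$$

We have $A_k\succeq H_k$ and $A_k\succeq0$, and for GR($s$) also $A_k\succeq\alpha_kI$. This proves (3.1), (3.2) and the last claim. The Cauchy–Schwarz inequality for the form $A_k$ gives (3.3).

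For CR we have $\gamma_k\ge(\alpha_k-\|H_k\|)\,2\alpha_k/L$, and so $\alpha_k\le\|H_k\|+\sqrt{L\gamma_k/2}$. Thus both methods satisfy $\|A_k\|\le2(\|H_k\|+s+\sqrt{L\gamma_k})$. Taking $h=P_kR_kg_k$ in (3.3) proves (3.4). ∎

### 3.2. Upper Bounds

Define

$$K_\star:=\frac Nn\left[(1+\bar M+\bar s)\,T+\min\Big\{\sqrt{\tfrac Nn}\;T^4,\ \frac{T^3}{\bar s}\Big\}\right]. \tag{3.5}$$

In the original parameters, $T^4=L^2\Delta^4\varepsilon^{-6}$ and $T^3/\bar s=L^2\Delta^3s^{-1}\varepsilon^{-4}$.

**Theorem 3.2.** *Let Assumption 1 hold. There is an absolute constant $C$ with the following properties.*

*(i) For GR($s$) or CR with uniform sampling, and every integer $K\ge CK_\star$,*

$$\mathbb P(\tau_\varepsilon\ge K)\le(N+1)e^{-pK/8}.$$

*(ii) Let GR($s$) use arbitrary blocks of any sizes, including fine steps $R_k=I$, and suppose that (1.2) always holds. Then*

$$\tau_\varepsilon\le C\left[\frac{(1+\bar M+\bar s)T}{\mu^2}+\frac{T^3}{\mu^4(\bar s+\sqrt\mu)}\right].$$

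*Proof.* (i) Let $\zeta_k=\gamma_k^2/\|g_k\|^2$, with $\zeta_k=p$ if $g_k=0$. Then $\zeta_k\in[0,1]$ and $\mathbb E_k\zeta_k=p$. Chernoff's bound applies to such adapted sequences, so $\sum_{k<K}\zeta_k\ge pK/2$ except with probability $e^{-pK/8}$. Also, except with probability $Ne^{-pK/3}$, no coordinate is selected more than $2pK$ times in the first $K$ iterations. Suppose that both events occur and that $\tau_\varepsilon\ge K$.

Let $\Sigma=\sum_{k<K}r_k^2$. Applying Cauchy–Schwarz in each coordinate gives $\|x_k-x_0\|^2\le2pK\Sigma$ for $k\le K$. Hence $\|H_k\|\le M+L\sqrt{2pK\Sigma}$. The map $y\mapsto y^2/(a+\sqrt{Ly})$ is increasing for every $a\ge0$. Therefore (3.4) yields

$$\delta_k\ge\frac{\zeta_k\,\varepsilon^2}{4\big(M+L\sqrt{2pK\Sigma}+s+\sqrt{L\varepsilon}\big)},\qquad k<K.$$

Summing over $k$, we find that

$$pK\le16(1+\bar M+\bar s)T\qquad\text{or}\qquad pK\le512\,L^2\Delta^2\varepsilon^{-4}\,\Sigma.$$

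By (3.1), (3.2) and Hölder's inequality,

$$\Sigma\le\min\{2\Delta/s,\ K^{1/3}(12\Delta/L)^{2/3}\}.$$

In both alternatives $K$ is thus at most an absolute constant times $K_\star$. This is a contradiction when $C$ is large enough.

(ii) Repeat the argument for any finite $K\le\tau_\varepsilon$, using $\zeta_k\ge\mu^2$ and $\|x_k-x_0\|^2\le K\Sigma$. The last claim of Lemma 3.1 now gives $\Sigma\le2\Delta/(s+\sqrt{L\mu\varepsilon/2})$. ∎

**Remark 3.3.** The following comparison uses the radius argument of [11]. Run Gradient Descent with step size $t_k=1/(M+L\|x_k-x_0\|+\sqrt{L\|g_k\|})$. Taylor's inequality gives $\delta_k\ge t_k\|g_k\|^2/2\ge\varepsilon r_k/2$ for $k<\tau_\varepsilon$. These iterates therefore stay within distance $2\Delta/\varepsilon$ of $x_0$, and summing the decreases gives $\tau_\varepsilon\le2(1+\bar M+2T)T=O(\varepsilon^{-3})$.

## 4. Lower Bounds

We first describe the mechanism informally. The function has a valley in a direction $v$ that no block contains. The curvature across the valley is proportional to a second variable $z$, and $f$ has a very gentle slope $\eta$ in the direction $z$. A regularized Newton step moves about $\sqrt\eta$ along this slope while decreasing $f$ by only $\eta^{3/2}$. After $k$ steps, $z$ can therefore have size $k^{2/3}$. Each step then advances about $\varepsilon/z$ along the valley, whose length is $1/\varepsilon$. This forces $k^{1/3}\gtrsim\varepsilon^{-2}$.

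### 4.1. Building blocks and normalization

For $z\in\mathbb R$ and a vector $u$, let

$$\sigma=\sqrt{z^2+\|u\|^2},\qquad Q(z,u)=\|u\|^2\sigma.$$

**Lemma 4.1.** *The function $Q$ is $C^2$ and has a $15$-Lipschitz Hessian. Moreover, $\|\nabla^2Q\|\le7\sigma$, $\|\nabla\partial_zQ\|\le3\|u\|$, and for every $h=(h_z,h_u)$,*

$$\langle\nabla^2Q\,h,h\rangle\ge\sigma\|h_u\|^2-4\|u\|h_z^2. \tag{4.1}$$

*Proof.* Let $\sigma>0$, and let primes denote derivatives along a unit vector $h$. Then

$$\sigma'=\frac{zh_z+\langle u,h_u\rangle}{\sigma}\in[-1,1],\qquad 0\le\sigma''\le\frac1\sigma,\qquad|\sigma'''|\le\frac3{\sigma^2}.$$

The product rule gives $|Q'''|\le6+6+3$ and

$$Q''=2\sigma\|h_u\|^2+4\langle u,h_u\rangle\sigma'+\|u\|^2\sigma''.$$

Hence $|Q''|\le7\sigma$ and

$$Q''\ge2\sigma\|h_u\|^2-4\|u\|\|h_u\||h_z|\ge\sigma\|h_u\|^2-4\|u\|^2h_z^2/\sigma,$$

which implies (4.1). The gradient and Hessian extend continuously by zero to the origin. The norm of a symmetric trilinear form is attained on the diagonal, so the Hessian is $15$-Lipschitz. Finally, $\partial_zQ=\|u\|^2z/\sigma$ and $\|\nabla(z/\sigma)\|\le1/\sigma$. ∎

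We also use the standard fact that the Hessian of $\|y\|^3$ is $6$-Lipschitz and lies between $3\|y\|I$ and $6\|y\|I$.

Fix a smooth non-increasing function $\phi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $t=t(z)=\sqrt{1+\max(z,0)^2}$. For $\varepsilon\le1\le Z$ define

$$\xi_\varepsilon(z)=2\varepsilon\,\phi(\varepsilon z),\qquad \eta_Z(z)=\big(t^{-2}+Z^{-1/3}t^{-2/3}\big)\phi(z/Z),\qquad \eta_*(z)=\frac2{t\ln^2(et)}.$$

We call these functions *slopes*. Each slope is non-negative, non-increasing and constant on $(-\infty,0]$. Its integral over $[0,\infty)$ is at most $6$, and its derivative is $C_0$-Lipschitz for an absolute constant $C_0$. Non-negativity then implies

$$|\eta'|^2\le2C_0\,\eta\qquad\text{for every slope }\eta. \tag{4.2}$$

Each example has a parameter $\kappa\ge1$. We write $\lesssim$ for an inequality up to a constant that depends only on $\kappa$. When $\kappa$ depends on $N$, such constants may depend on $N$.

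The examples will satisfy Assumption 1 with

$$L=15+12\kappa+2C_0,\qquad\Delta=12. \tag{4.3}$$

It suffices to treat these values. Indeed, replacing $f(x)$ by $c_1f(c_2x)$ multiplies $\Delta,\varepsilon,L$ by $c_1,\ c_1c_2,\ c_1c_2^3$, respectively, and multiplies $M,s,B_k$ by $c_1c_2^2$. It maps runs to runs and preserves $T,\bar M,\bar s$. Under (4.3) we have $T\asymp\varepsilon^{-3/2}$.

### 4.2. Arbitrary Blocks and Arbitrary Regularization

**Theorem 4.2.** *Let $n<N$ and $\kappa\ge N/(N-n)$. There are $c,C>0$, depending only on $\kappa$, such that the following holds whenever $T\ge C$. There is a block convex $f\in\mathcal F(L,\Delta,M)$ on which, for every $s\ge0$, every sequence of $n$-sparse steps satisfying (3.1) has*

$$\tau_\varepsilon\ge c\,\frac Nn\,(T+\bar M+\bar s)\,T.$$

*Proof.* Let $e=N^{-1/2}(1,\dots,1)$. Write $x=ve+u$ with $u\perp e$, and likewise $h=h_ve+h_u$. Define

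$$f(x)=Q(v,u)+2\kappa\|u\|^3+\tfrac M2\|u\|^2-\int_0^v\xi_\varepsilon.$$

This function lies in $\mathcal F(L,\Delta,M)$. If $h$ is $n$-sparse, then $h_v^2\le p\|h\|^2$, and so $\|h\|^2\le\kappa\|h_u\|^2$. By (4.1) and $\xi_\varepsilon'\le0$,

$$\langle\nabla^2f(x)h,h\rangle\ge(|v|+M+6\kappa\|u\|)\|h_u\|^2-4\|u\|h_v^2\ge\frac{|v|+M}{\kappa}\|h\|^2. \tag{4.4}$$

The $u$-component of $\nabla f$ has norm at least $2\|u\|^2$. The $v$-component is within $\|u\|^2$ of $-\xi_\varepsilon(v)$. Hence $\xi_\varepsilon(v)\le\frac32\|\nabla f\|$, and $\|\nabla f\|<\varepsilon$ requires $v>V:=1/\varepsilon$.

Since $2\|u_k\|^3-4\le f(x_k)\le0$, we have $\|u_k\|\le2$. Thus $r_k\le4\sqrt\kappa\le V/4$ when $C$ is large.

Suppose that $\tau=\tau_\varepsilon$ is finite, and let $j<\tau$ be the last index with $v_j\le V/2$. Then $v_{j+1}\le3V/4$. For $j<k<\tau$, inequalities (3.1) and (4.4) give $\delta_k\gtrsim(V+M+s)r_k^2$. Therefore

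$$\frac V4\le\sqrt p\sum_{j<k<\tau}r_k\lesssim\sqrt{\frac{p\,\tau}{V+M+s}}.$$

So $\tau\gtrsim V^2(V+M+s)/p$, which is the claim. ∎

With $s=0$, the theorem covers every step (2.1) with $A_k\succeq H_k$ that passes the line-search test $\delta_k\ge-\frac12\langle g_k,d_k\rangle$ of [9, §4]. The blocks and the parameters $\alpha_k$ may even be chosen with full knowledge of $f$.

The bound is attained. Take $B_k=|H_k|$ and $s=L\Delta/\varepsilon$, so that $\bar s=T$. Then Theorem 3.2(i) applies with $K_\star\le\frac Nn(1+\bar M+2T)T$. For $n\le N/2$, this agrees with the lower bound up to an absolute constant.

**Remark 4.3.** Take $M=s=0$ in this example, and note that $\|g_0\|=2\varepsilon$. Compare Theorem 4.2 with (1.4). For fixed $\mu,n,N$ and small $\varepsilon$, *every* sequence of blocks violates (1.2) or (1.3) within the number of iterations in (1.4). The probabilistic assumption of [9], read as a bound on conditional probabilities, therefore cannot hold over the class with a threshold that depends only on $n$ and $N$. This does not contradict the theorems of [9], which are conditional on that assumption.

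### 4.3. The Worst-Case Function

Take an orthogonal splitting $\mathbb R^N=\mathcal X\oplus\mathcal Y$ and unit vectors $e_v\in\mathcal X$, $e_z\in\mathcal Y$. Decompose the projections of a vector $h$ orthogonally as

$$h_{\mathcal X}=h_ve_v+h_u,\qquad h_{\mathcal Y}=h_ze_z+h_w.$$

The four components of the point $x$ are written $v,u,z,w$.

Let $\gamma_k'$ be the norm of the projection of $g_k$ onto the subspace of vectors in $\mathcal Y$ that are supported on $S_k$. Let $\omega_k\in[0,1]$ be the smallest number such that $h_v^2\le\omega_k\|h_{\mathcal X}\|^2$ for all $h$ supported on $S_k$. Put

$$m_k=\max\{\sqrt p\,|(g_k)_z|,\ p\,\|(g_k)_w\|\}.$$

We need the splitting and the block rule to satisfy

$$\|h_{\mathcal X}\|^2\le\kappa\|h_u\|^2,\qquad h_z^2\le\kappa\big(\|h_u\|^2+p\|h_w\|^2\big)\qquad\text{for all $n$-sparse }h, \tag{4.5}$$

$$\frac p\kappa\|g_k\|^2\le\mathbb E_k\gamma_k^2\le\kappa p\|g_k\|^2,\qquad \mathbb E_k\omega_k\le\kappa p,\qquad\mathbb E_k\gamma_k'\ge\frac{m_k}\kappa. \tag{4.6}$$

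We use three configurations. Uniform sampling always gives $\mathbb E_k\gamma_k^2=p\|g_k\|^2$.

**Configuration I** (uniform sampling, $n\le N/4$, $\kappa=4$). Let $\mathcal X$ be spanned by the first $2n$ coordinates and $\mathcal Y$ by the others. Let $e_v$ and $e_z$ be the normalized indicator vectors of these two groups.

For $n$-sparse $h$, Cauchy–Schwarz gives $h_v^2\le\frac12\|h_{\mathcal X}\|^2$ and $h_z^2\le2p\|h_{\mathcal Y}\|^2\le\frac12\|h_{\mathcal Y}\|^2$. These imply (4.5). Next, $\omega_k=|S_k\cap\{1,\dots,2n\}|/(2n)$ has mean $p$. Finally,

$$\mathbb E_k\gamma_k'\ge\frac1{\sqrt n}\Big|\mathbb E_k\sum_{j\in S_k,\ j>2n}(g_k)_j\Big|\ge\sqrt{\tfrac p2}\,|(g_k)_z|,\qquad \mathbb E_k\gamma_k'\ge\frac{\mathbb E_k\gamma_k'^2}{\|(g_k)_{\mathcal Y}\|}=p\|(g_k)_{\mathcal Y}\|.$$

Let $\mathcal E_k$ be the event that $S_k$ avoids the first $2n$ coordinates. Given $\mathcal E_k$, each $j>2n$ is selected with the same probability $n/(N-2n)\ge p$. The same calculation therefore gives

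$$\mathbb E_k[\gamma_k'\mid\mathcal E_k]\ge m_k/4,\qquad\text{and}\qquad\mathbb P(\mathcal E_k)\ge\big(1-\tfrac{8n}{3N}\big)^n\ge e^{-5n^2/N}. \tag{4.7}$$

**Configuration II** (uniform sampling, $n\le N-3$, $\kappa=\kappa(N)$). Let $y_1$ be the normalized indicator vector of $\{1,\dots,n\}$, and let $y_2$ be the $(n+1)$-st coordinate vector. Set $\mathcal Y=\operatorname{span}\{y_1,y_2\}$, $\mathcal X=\mathcal Y^\perp$ and $e_z=(y_1+y_2)/\sqrt2$. Choose $e_v$ so that its first $n$ entries are distinct and sum to zero, its next entry is zero, and all remaining entries are non-zero.

If $h_u=0$ and $h_v\ne0$, then $h$ has at most two zero entries, so it is not $n$-sparse. The vector $e_z$ is not $n$-sparse either. Thus, for $h$ supported on a block, $h_u=0$ implies $h_{\mathcal X}=0$, and $h_u=h_w=0$ implies $h=0$. There are finitely many blocks, so (4.5) holds for some $\kappa(N)$. Also, $\gamma_k'\ge|\langle g_k,y_i\rangle|$ whenever $S_k$ contains the support of $y_i$. This gives (4.6) after increasing $\kappa(N)$.

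**Configuration III** (deterministic blocks, $2\le n\le N/4$, $\kappa=N$). Use the splitting of Configuration I. Let $S_k$ contain an index maximizing $|(g_k)_j|$ over all $j$ and an index maximizing it over $j>2n$. Then $\gamma_k\ge\|g_k\|/\sqrt N$ and $\gamma_k'\ge\|(g_k)_{\mathcal Y}\|/\sqrt N$. Hence (4.6) holds, and the test (1.2) is always passed for $\mu\le N^{-1/2}$.

Given a configuration and two slopes $\xi,\eta$, define

$$f(x)=Q(z,u)+2\kappa\rho^3-\int_0^v\xi-\int_0^z\eta,\qquad\rho=\sqrt{\|u\|^2+p\|w\|^2}. \tag{4.8}$$

Then $f\in\mathcal F(L,\Delta,0)$ with the values (4.3). Write $\Lambda=\sigma+\rho$.

**Lemma 4.4.** *The gradient $g=\nabla f(x)$ of (4.8) satisfies*

$$|g_z+\eta(z)|\le\|u\|^2,\quad\|g\|\ge2\sigma\|u\|,\quad\|g_w\|\ge p^{3/2}\|w\|^2,\quad\xi(v)\le\|g\|,\quad\eta(z)\le\tfrac32\|g\|. \tag{4.9}$$

*For every $n$-sparse $h$ and every $n$-sparse unit vector $y\in\mathcal Y$,*

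$$\langle\nabla^2f\,h,h\rangle\ge\Lambda\|h_{\mathcal X}\|^2/\kappa,\qquad\|\nabla^2f\|\lesssim\Lambda+\sqrt{\|g\|}, \tag{4.10}$$

$$\langle\nabla^2f\,y,y\rangle\lesssim p\big(\rho+\sqrt{\eta(z)}\big),\qquad\|\nabla^2f\,y\|\lesssim\rho+\sqrt{\eta(z)}. \tag{4.11}$$

*In particular, $f$ is block convex.*

*Proof.* The components of the gradient are

$$g_v=-\xi(v),\qquad g_z=\frac{\|u\|^2z}{\sigma}-\eta(z),\qquad g_u=\Big(2\sigma+\frac{\|u\|^2}\sigma+6\kappa\rho\Big)u,\qquad g_w=6\kappa p\rho\,w.$$

These give (4.9). For its last inequality, combine the first with $\|g\|\ge2\|u\|^2$.

The two integral terms in (4.8) are convex. By (4.1) and (4.5),

$$\langle\nabla^2f\,h,h\rangle\ge\sigma\|h_u\|^2-4\rho h_z^2+6\kappa\rho\big(\|h_u\|^2+p\|h_w\|^2\big)\ge\Lambda\|h_u\|^2\ge\Lambda\|h_{\mathcal X}\|^2/\kappa.$$

Also, $\|\nabla^2f\|\le7\sigma+12\kappa\rho+|\xi'(v)|+|\eta'(z)|$. Together with (4.2) and (4.9), this proves (4.10).

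Finally, $y_v=0$ and $y_u=0$, so (4.5) gives $y_z^2\le\kappa p$. By Lemma 4.1,

$$\langle\nabla^2f\,y,y\rangle\le(3\|u\|+|\eta'(z)|)\,y_z^2+12\kappa p\rho,\qquad\|\nabla^2f\,y\|\le3\|u\|+|\eta'(z)|+12\kappa\rho.$$

Now (4.11) follows from (4.2). ∎

Combining (3.1) with (4.10), every step on this function satisfies

$$\delta_k\gtrsim(\Lambda_k+s)\,\|(d_k)_{\mathcal X}\|^2. \tag{4.12}$$

### 4.4. Analysis of the Iterates

We treat five cases together. The number $G>0$ is a threshold to be chosen later.

| Case | Method | Configuration | Effective shift $s'$ |
|---|---|---|---|
| (a) | GR($s$) | I | $s+p^{1/4}\sqrt G$ |
| (b) | CR | I | $0$ |
| (c) | GR($s$), with $n\le\sqrt N$ | I | $s$ |
| (d) | GR($s$) or CR | II | $s$ |
| (e) | GR($s$) | III | $s+p^{1/4}\sqrt G$ |

Define

$$\Phi(y)=\frac{y^2}{s'+\sqrt y},\qquad D_k=\mathbb E_k[\delta_k+\delta_{k+1}].$$

The function $\Phi$ is increasing, and $\Phi(cy)\ge c^2\Phi(y)$ for $0<c\le1$. The next lemma says that, when the gradient is small, the method gains from the slope in $z$ as much as a full regularized Newton step on that slope would, up to the sampling factor and the effective shift.

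**Lemma 4.5.** *In cases (a)–(e), suppose that $\eta(z_k)\ge t(z_k)^{-2}$ and $\|g_k\|<G\le1/4$. Then $z_k\ge1$ and*

$$D_k\gtrsim\Phi\big(\sqrt p\,\eta(z_k)\big).$$

*Proof.* Quantities without an index are evaluated at $x_k$. By (4.9), $t^{-2}\le\eta\le3/8$. Hence $z\ge1$ and $t^2\le2z^2$. Using (4.9) again,

$$\|u\|^2\le\frac{G^2}{4z^2}\le\frac\eta2,\qquad|g_z|\ge\frac\eta2.$$

It follows that $m\ge\sqrt p\,\eta/2$, so it suffices to prove $D_k\gtrsim\Phi(m)$. We also have $m\ge p^{5/2}\|w\|^2$. Therefore

$$p(\rho+\sqrt\eta)\lesssim\sqrt m. \tag{4.13}$$

Block convexity gives $|H_k|=H_k$, and hence $A_k\preceq H_k+2\alpha_kI$. Apply (3.3) to the unit vector along the projection that defines $\gamma_k'$. With (4.11) and (4.13), we get $\gamma_k'^2\lesssim\delta_k(\sqrt m+\alpha_k)$. By Cauchy–Schwarz,

$$(\bar{\mathbb E}\gamma_k')^2\lesssim\bar{\mathbb E}\delta_k\cdot\big(\sqrt m+\bar{\mathbb E}\alpha_k\big), \tag{4.14}$$

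where $\bar{\mathbb E}$ is either $\mathbb E_k$ or $\mathbb E_k[\,\cdot\mid\mathcal E_k]$.

*Cases (a) and (e).* By (4.6), $\mathbb E_k\gamma_k'\gtrsim m$ and $\mathbb E_k\alpha_k\lesssim s+(\mathbb E_k\gamma_k^2)^{1/4}\lesssim s'$. Thus (4.14) gives the claim.

*Method CR, in cases (b) and (d).* By (3.2), $\mathbb E_k\alpha_k\lesssim D_k^{1/3}$. So (4.14) gives $m^2\lesssim D_k\sqrt m+D_k^{4/3}$, and hence $D_k\gtrsim m^{3/2}$.

*Case (c).* Condition on $\mathcal E_k$, which has probability at least $e^{-5}$. On this event $\gamma_k=\gamma_k'$. Let $\bar\gamma=\bar{\mathbb E}\gamma_k'$. Then $\bar\gamma\gtrsim m$ by (4.7), and $\bar{\mathbb E}\alpha_k\lesssim s+\sqrt{\bar\gamma}$. So (4.14) gives $\bar{\mathbb E}\delta_k\gtrsim\Phi(\bar\gamma)\gtrsim\Phi(m)$.

*Method GR($s$), in case (d).* Here constants may depend on $N$. We use two consecutive steps on the same block. The first step makes the block gradient, and therefore the regularization, small enough for the second.

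Choose $y\in\{y_1,y_2\}$ maximizing $\nu=|\langle g_k,y\rangle|$. Then $m\lesssim\nu\le1$. By (4.11) and (4.13), $\|\nabla^2f(x_k)y\|\lesssim\sqrt\nu$.

Fix a block $S$ containing the support of $y$. It cannot contain the supports of both $y_1$ and $y_2$. So the only vectors of $\mathcal Y$ supported on $S$ are the multiples of $y$. Writing $h^\perp=h-\langle h,y\rangle y$, we conclude that

$$\|h^\perp\|\lesssim\|h_{\mathcal X}\|\qquad\text{for all }h\text{ supported on }S. \tag{4.15}$$

The event $S_k=S_{k+1}=S$ has probability $\binom Nn^{-2}$. It suffices to show that $\delta_k+\delta_{k+1}\gtrsim\Phi(\nu)$ on this event. We may assume that $\delta_k\le c\,\Phi(\nu)$, where $c\le1$ is a small constant.

Since $\Phi(\nu)\le\min\{\nu^{3/2},\nu^2/s\}$, Lemma 3.1 gives

$$r_k\lesssim c^{1/3}\sqrt\nu,\qquad sr_k\le\sqrt{2s\delta_k}\lesssim\nu.$$

Consequently,

$$|\langle g_{k+1}-g_k,y\rangle|\le\|\nabla^2f(x_k)y\|\,r_k+\tfrac L2r_k^2\lesssim c^{1/3}\nu.$$

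Fix $c$ so that the left side is at most $\nu/2$. Using also the Lipschitz continuity of the Hessian, we obtain

$$\nu/2\le|\langle g_{k+1},y\rangle|\le2\nu,\qquad\langle\nabla^2f(x_{k+1})y,y\rangle\lesssim\sqrt\nu. \tag{4.16}$$

By (2.1) and Taylor's theorem,

$$R_kg_{k+1}=-(\alpha_k-s)R_kd_k+(H_k-B_k-sI)R_kd_k+q_k,\qquad\|q_k\|\le\tfrac L2r_k^2.$$

Here $\|H_k-B_k-sI\|\le2s$ by (2.2), so the last two terms have norm $\lesssim\nu$. We bound the component along $R_ky$ by (4.16) and the orthogonal component by this identity. Since $R_{k+1}=R_k$, this gives

$$\gamma_{k+1}\lesssim\nu+(\alpha_k-s)\|d_k^\perp\|.$$

We have $\|g_k\|\le1\le\Lambda$. Thus (3.4) and (4.10) give $(\alpha_k-s)^4\lesssim\gamma_k^2\lesssim(\Lambda+s)\delta_k$. Also, (4.12) and (4.15) give $\|d_k^\perp\|^2\lesssim\delta_k/(\Lambda+s)$. Therefore

$$(\alpha_k-s)\|d_k^\perp\|\lesssim\delta_k^{3/4}\le\nu^{9/8}\le\nu.$$

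It follows that $\gamma_{k+1}\lesssim\nu$ and $\alpha_{k+1}\lesssim s+\sqrt\nu$. Finally, apply (3.3) at iteration $k+1$ with $h=y$. By (4.16), we get $\nu^2\lesssim\delta_{k+1}(s+\sqrt\nu)$, as required. ∎

We next bound the motion along the valley in terms of the decrease in $f$.

**Lemma 4.6.** *In cases (a)–(e), let $Z\ge1$, $0<\beta\le1$ and $0<G\le\sqrt p/4$. Suppose that*

$$\eta(z)\ge\max\{t^{-2},\ \beta Z^{-1/3}t^{-2/3}\}\ \text{ for all }z\le Z,\qquad G^2\le\beta^2\min\Big\{\frac1{p^{1/4}\sqrt Z},\ \frac1{s'Z}\Big\}. \tag{4.17}$$

*Then, at every iteration,*

$$W_k:=\mathbb E_k|v_{k+1}-v_k|\lesssim\frac{D_k}G+\frac{pG}Z.$$

*Proof.* We omit the index $k$. By Cauchy–Schwarz and (4.6), $W^2\le\kappa p\,\mathbb E_k\|d_{\mathcal X}\|^2$. This expectation is $\lesssim D/(\Lambda+s)$ by (4.12). It is also $\lesssim D^{2/3}$, by (3.2) and Jensen's inequality. Hence

$$W^2\,(\Lambda+s+D^{1/3})\lesssim pD. \tag{4.18}$$

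If $z>Z$, then $\Lambda\ge Z$, and so $W\lesssim\sqrt{pD/Z}\le D/G+pG/Z$.

Now let $z\le Z$. We show that

$$D\,(\Lambda+s+D^{1/3})\gtrsim pG^2. \tag{4.19}$$

Together with (4.18), this gives $W\lesssim D/G$.

**Case 1:** $\|g\|\ge G$. By (3.4), (4.6) and (4.10),

$$D\gtrsim\frac{p\|g\|^2}{\Lambda+s+\sqrt{\|g\|}},$$

and the right side increases with $\|g\|$. If $\Lambda+s\ge1/2$, then $D\gtrsim pG^2/(\Lambda+s)$, which gives (4.19). Otherwise $|z|\le1/2$. Then $\eta(z)\ge4/5$, and $\|g\|\ge1/2$ by (4.9). Thus $D\gtrsim p$ and $D^{4/3}\gtrsim p^{4/3}\ge pG^2$.

**Case 2:** $\|g\|<G$. Lemma 4.5 applies and gives $z\ge1$. So $t\le\sqrt2\,z\le\sqrt2\min\{\Lambda,Z\}$. By (4.17),

$$\eta(z)^{3/2}\ge\frac{\beta^2}{\sqrt Z\,t},\qquad\eta(z)^2\gtrsim\frac{\beta^2}{Zt}.$$

Since $\Phi(y)\ge\frac12\min\{y^{3/2},y^2/s'\}$, Lemma 4.5 yields

$$D\Lambda\gtrsim Dt\gtrsim\beta^2\min\Big\{\frac{p^{3/4}}{\sqrt Z},\ \frac p{s'Z}\Big\}\ge pG^2.$$

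This proves (4.19). ∎

Summing over $k$ and using $\sum_k(\delta_k+\delta_{k+1})\le2\Delta$ gives the following bound.

**Corollary 4.7.** *Under the hypotheses of Lemma 4.6, for every $K\ge0$,*

$$\mathbb E\max_{k\le K}|v_k|\lesssim\frac1G+\frac{KpG}Z.$$

**Theorem 4.8.** *Let $T\ge CN/n$. In each of the cases (a)–(e) there is a block convex $f\in\mathcal F(L,\Delta,0)$ such that $\mathbb P(\tau_\varepsilon\ge cK_0)\ge0.99$, with $K_0$ as below. For GR($s$) this holds for every choice of matrices satisfying (2.2).*

| Case | Setting | $K_0$ |
|---|---|---|
| (a) | GR($s$), uniform sampling, $n\le N/4$ | $p^{-1}T^3/(\bar s+p^{1/4})$ |
| (b) | CR, uniform sampling, $n\le N/4$ | $p^{-3/2}T^4$ |
| (c) | GR($s$), uniform sampling, $n\le\min\{N/4,\sqrt N\}$ | $p^{-1}\min\{p^{-1/2}T^4,\ T^3/\bar s\}$ |
| (d) | GR($s$) or CR, uniform sampling, $n\le N-3$ | $\min\{T^4,\ T^3/\bar s\}$ |
| (e) | GR($s$), blocks of Configuration III, $2\le n\le N/4$ | $T^3/(1+\bar s)$ |

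*The constants $c,C>0$ are absolute in (a)–(c), and depend only on $N$ in (d) and (e).*

*Proof.* Let $G=C_1\varepsilon$, where $C_1\ge1$ is a constant fixed below. The hypothesis on $T$ ensures that $G\le\sqrt p/4$ when $C$ is large. Set

$$Z=\min\Big\{\frac1{\sqrt p\,G^4},\ \frac1{s'G^2}\Big\},\qquad K_1=\frac Z{pG^2}.$$

Substituting $s'$ and $T\asymp\varepsilon^{-3/2}$ shows that $K_1\gtrsim K_0$ in every case.

If $Z<1$, then $K_1\lesssim T^2/p$, and the function of Theorem 4.2 with $M=0$ proves the claim.

If $Z\ge1$, take (4.8) with $\xi=\xi_\varepsilon$ and $\eta=\eta_Z$. Then (4.17) holds with $\beta=1$. Corollary 4.7 gives

$$\mathbb E\max_{k\le K_1}|v_k|\le\frac{C_2}{C_1\varepsilon},$$

where $C_2$ does not depend on $C_1$. Choose $C_1\ge100\,C_2$. By Markov's inequality, with probability at least $0.99$ we have $v_k\le1/\varepsilon$ for all $k\le K_1$. On this event (4.9) gives $\|g_k\|\ge\xi_\varepsilon(v_k)=2\varepsilon$ for all $k\le K_1$. Hence $\tau_\varepsilon>K_1$. ∎

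Define the *complexity* of a method as the least $K$ such that $\mathbb P(\tau_\varepsilon\le K)\ge1/2$ for all $f\in\mathcal F(L,\Delta,M)$.

**Corollary 4.9.** *Let $T\ge C\max\{N/n,\ln N\}$.*

*(i) For $1\le n\le N-3$, the complexity of GR($s$) and of CR with uniform sampling is $\Theta(K_\star)$. All constants, including $C$, depend only on $N$. They are absolute if $n\le N/4$ and at least one of the following holds: the method is CR, $\bar s\ge p^{1/4}$, or $n\le\sqrt N$.*

*(ii) For $2\le n\le N/4$ and $\mu\le N^{-1/2}$, the worst complexity of GR($s$) over block rules satisfying (1.2) is*

$$\Theta\Big((1+\bar M+\bar s)T+\frac{T^3}{1+\bar s}\Big),$$

*with constants that depend only on $N$ and $\mu$.*

*Proof.* The upper bounds follow from Theorem 3.2. Its failure probability is below $1/2$ because $pK_\star\ge T\ge C\ln N$. In each formula, Theorem 4.2 supplies the lower bound for the first term and Theorem 4.8 supplies it for the second. ∎

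### 4.5. One Function for All Tolerances

The functions above depend on $\varepsilon$. The same exponents occur as asymptotic rates on a fixed function. Let $g_k^*=\min_{i\le k}\|g_i\|$.

**Theorem 4.10.** *Let $1\le n\le N-3$ and $L,\Delta>0$. There is a block convex $f\in\mathcal F(L,\Delta,0)$ on which, with uniform sampling, almost surely*

$$\lim_{k\to\infty}\frac{\ln g_k^*}{\ln k}=\begin{cases}-1/6&\text{for CR and for GR}(0),\\[2pt]-1/4&\text{for GR}(s)\text{ with any fixed }s>0.\end{cases}$$

*Proof.* Take (4.8) in Configuration II, with $\xi=\eta=\eta_*$. Let $a=1/6$ if $s=0$, and $a=1/4$ if $s>0$.

For the upper bound, apply Theorem 3.2(i) with $\varepsilon=C'K^{-a}$ and a large constant $C'$. The failure probabilities are summable over $K$. By the Borel–Cantelli lemma, $g_K^*=O(K^{-a})$ almost surely.

For the lower bound, let $K$ be large and set

$$Z=K^{1-2a},\qquad G=K^{-a}\ln^{-3}K,\qquad\beta=\ln^{-2}(4Z).$$

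Since $\ln^2(et)\le2t$, we have $\eta_*\ge t^{-2}$. For $z\le Z$ we have $t\le\sqrt2Z$, and so $\eta_*\ge\beta Z^{-1/3}t^{-2/3}$. The minimum in (4.17) has order $K^{-2a}$, and $\beta^2$ has order $\ln^{-4}K$. Hence (4.17) holds for large $K$, and Corollary 4.7 gives

$$\mathbb E\max_{k\le K}|v_k|\lesssim K^a\ln^3K.$$

The probability that this maximum exceeds $K^a\ln^5K$ is therefore $O(\ln^{-2}K)$, which is summable along $K=2^j$. Almost surely, then, $\max_{k\le K}|v_k|\le K^{a+o(1)}$. By (4.9), $\|g_k\|\ge\eta_*(v_k)$. So $g_K^*\ge K^{-a-o(1)}$. ∎

On the same function, Gradient Descent as in Remark 3.3 achieves $g_k^*=O(k^{-1/3})$, and Cubic Newton achieves $O(k^{-2/3})$.

## 5. Conclusions

We have determined the non-convex complexity of multilevel regularized Newton methods with coordinate coarse spaces and no trial step, for the ranges of $n$ and $\mu$ in Corollary 4.9. On functions with a Lipschitz Hessian, the condition at the next iterate is essential to the rate in [9]. Without it, the unshifted method needs order $\varepsilon^{-9/2}$ iterations under the classical test and order $\varepsilon^{-6}$ under random sampling. Both are worse than the bound for Gradient Descent. The shift $s=L\Delta/\varepsilon$ restores the order $\varepsilon^{-3}$, which is optimal among $n$-sparse steps satisfying (3.1).

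The lower bounds use curvature that grows along the path. When the initial level set is bounded, the proof of Theorem 3.2 gives $O(\varepsilon^{-2})$, with a constant that depends on the diameter of that set. Accordingly, the fixed function of Theorem 4.10 does not attain its infimum.

Three questions remain open. For $n\in\{N-2,N-1\}$, we only place the exponent of the unshifted randomized methods between $3$ and $6$. For GR($0$) with $n\gg\sqrt N$, the exponent is $6$ when $n\le N-3$, but we have not determined the dependence on $N/n$. For variants that estimate $L$ by line search, we prove only the lower bound of Theorem 4.2.

## References

[1] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180.

[2] N. Doikov and Yu. Nesterov, *Gradient regularization of Newton method with Bregman distances*, Math. Program., 204 (2024).

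[3] T. Fuji, P.-L. Poirion and A. Takeda, *Randomized subspace regularized Newton method for unconstrained non-convex optimization*, preprint, 2022.

[4] S. Gratton, A. Sartenaer and Ph. L. Toint, *Recursive trust-region methods for multiscale nonlinear optimization*, SIAM J. Optim., 19 (2008).

[5] F. Hanzely, N. Doikov, P. Richtárik and Yu. Nesterov, *Stochastic subspace cubic Newton method*, ICML, 2020.

[6] G. Leconte and D. Orban, *Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151.

[7] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim., 33 (2023).

[8] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006).

[9] N. Tsipinakis and P. Parpas, *Multilevel regularized Newton methods with fast convergence rates*, arXiv:2407.10597.

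[10] N. Tsipinakis and M. Voigt, *Global $O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods*, arXiv:2610.35195.

[11] J. Zhang and M. Hong, *First-order algorithms without Lipschitz gradient: a sequential local optimization approach*, arXiv:2010.03194.

[12] J. Zhao, A. Lucchi and N. Doikov, *Cubic regularized subspace Newton for non-convex optimization*, AISTATS, 2025; arXiv:2406.16666.
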